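# A short proof of the optimality conditions for semilinear parabolic boundary control with pointwise state constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Raymond's necessary conditions for the boundary control of a semilinear parabolic equation under pointwise state constraints, and of his theorem on the adjoint equation with measure data. The domain and the elliptic operator are regular, the nonlinearities are $C^1$ with polynomial growth in the control, and the controls may be unbounded. Both theorems are derived from one differential inequality for positive solutions of the Neumann problem. No De Giorgi–Moser iteration, heat kernel bound or analytic semigroup estimate is used. The multiplier is a measure on the closed cylinder, with no mass at the initial time if the constraint is inactive there. Examples show that this proviso, which is missing from the printed statement, and the correction of two misprints are necessary.

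## Keywords

Boundary control, state constraints, parabolic equations with measure data, Nash's method

## 1 THE CONTROL PROBLEM

Let $\Omega\subset\mathbb R^N$ be a bounded open set with $C^{2,\alpha}$ boundary $\Gamma$, and put $Q=\Omega\times]0,T[$ and $\Sigma=\Gamma\times]0,T[$. We take $N\ge2$; the case $N=1$ is treated at the end of Section 2. The state $y$ and the control $v$ are related by

$$\partial_ty+Ay+\Phi(x,t,y)=0\ \text{ in }Q,\qquad \partial_{n_A}y+\Psi(y,v)=0\ \text{ on }\Sigma,\qquad y(0)=y_0. \tag{1}$$

Here $y_0\in C(\bar\Omega)$ and $Ay=-\sum\partial_j(a_{ij}\partial_iy)$, where the matrix $(a_{ij})$ is symmetric, uniformly elliptic and of class $C^{1,\alpha}(\bar\Omega)$. Fix $r>N+1$, $\beta\ge1$ and a convex set $K_V\subset L^{\beta r}(\Sigma)$. Problem (P) is to minimize

$$J(y,v)=\int_QF(x,t,y)+\int_\Sigma G(y,v)+\int_\Omega H(x,y(T))$$

subject to (1) and

$$v\in K_V,\qquad g(x,t,y(x,t))\le0\ \text{ on }\bar Q. \tag{2}$$

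In the following hypotheses, $\eta$ is a nondecreasing function.

- **(A1)** The functions $\Phi,F,H$ are measurable for each fixed $y$ and of class $C^1$ in $y$. They and their $y$-derivatives are bounded in absolute value by $\eta(|y|)$.
- **(A2)** The functions $\Psi,G$ belong to $C^1(\mathbb R^2)$. We have
$$|\Psi|+|\Psi_y|\le(1+|v|^\beta)\eta(|y|),\qquad|\Psi_v|\le(1+|v|^{\beta-1})\eta(|y|),$$
and $G$ obeys the same bounds with $\beta r$ in place of $\beta$.
- **(A3)** The functions $g$ and $g_y$ are continuous on $\bar Q\times\mathbb R$.

This is the setting of Raymond (1996), without his lower bound on $\Psi_y$. Continuity of derivatives is understood jointly in the variables, a point to which we return in Section 3. We prove his Theorems 1 and 4, and keep these numbers.

Let $\mathcal V=L^2(0,T;H^1(\Omega))$ and $W=\{y\in\mathcal V:\partial_ty\in\mathcal V^*\}\subset C([0,T];L^2(\Omega))$. For $\varphi\in\mathcal V$ write

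$$\langle Ly,\varphi\rangle=\langle\partial_ty,\varphi\rangle+\int_Q\sum a_{ij}\partial_iy\,\partial_j\varphi,\qquad\langle[f,h],\varphi\rangle=\int_Qf\varphi+\int_\Sigma h\varphi,$$

and identify $f$ with $[f,0]$. A solution of (1) is a bounded $y\in W$ such that $y(0)=y_0$ and $Ly+[\Phi(\cdot,y),\Psi(y,v)]=0$. Proposition 2 will show that it is continuous on $\bar Q$.

Apart from general functional analysis, the proofs use three textbook facts.

- **(F1)** For $\ell\in\mathcal V^*$ and $u_0\in L^2(\Omega)$, the problem $Ly=\ell$, $y(0)=u_0$ has exactly one solution in $W$. We write it as $y=S\ell+Pu_0$. One has $\inf u_0\le Pu_0\le\sup u_0$, and $Pu_0\in H^1(Q)$ if $u_0\in H^1(\Omega)$ (Dautray and Lions, 1992, Chapter XVIII).
- **(F2)** If $f\in C_c^\infty(Q)$, then $Sf\in C^1(\bar Q)$ (Ladyženskaya, Solonnikov and Ural'ceva, 1968, Theorem IV.5.3). No accompanying estimate is needed.
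- **(F3)** For $1<q<N$, the Sobolev and trace inequalities hold:
$$\|w\|_{L^{Nq/(N-q)}(\Omega)}+\|w\|_{L^{(N-1)q/(N-q)}(\Gamma)}\le C\big(\|\nabla w\|_{L^q(\Omega)}+\|w\|_{L^1(\Omega)}\big).$$

## 2 LINEAR EQUATIONS WITH MEASURE DATA

Primes denote conjugate exponents. Call a pair $(\delta,d)\in\,]1,\infty[^2$ *admissible* if

$$\frac1{\delta'}>\frac12+\frac N{2d}, \tag{3}$$

and attach to it the reflexive space $X=L^{\delta'}(0,T;W^{1,d'}(\Omega))$. Condition (3) forces $\delta>2$ and $d>N$, so $\delta',d'<2$. Hence $\mathcal V$ embeds densely in $X$, and $X^*\subset\mathcal V^*$.

The pair $(r,Nr/(N-1))$ is admissible because $r>N+1$. Let $X_0$ be its space. For this pair the trace exponent in (F3), with $q=d'$, is $r'$. Thus elements of $X_0$ lie in $L^{r'}(Q)$ and have traces in $L^{r'}(\Sigma)$, and

$$\|[f,h]\|_{X_0^*}\le C\big(\|f\|_{L^r(Q)}+\|h\|_{L^r(\Sigma)}\big). \tag{4}$$

Let $a\in L^\infty(Q)$ and $b\in L^r(\Sigma)$. Let $\nu$ be a bounded Radon measure on $\bar\Omega\times]0,T]$, with restrictions $\nu_Q,\nu_\Sigma,\nu_T$ to $Q$, $\Sigma$ and $\bar\Omega\times\{T\}$. A *weak solution* of

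$$-\partial_tp+Ap+ap=\nu_Q,\qquad\partial_{n_A}p+bp=\nu_\Sigma,\qquad p(T)=\nu_T \tag{5}$$

is a function $p\in L^1(0,T;W^{1,1}(\Omega))$ with $bp\in L^1(\Sigma)$ such that

$$\int_Q\Big(p\,\partial_ty+\sum a_{ij}\partial_iy\,\partial_jp+apy\Big)+\int_\Sigma bpy=\int y\,d\nu \tag{6}$$

whenever $y\in C^1(\bar Q)$ and $y(0)=0$.

**Theorem 1** *Problem (5) has exactly one weak solution $p$. It belongs to $L^{\delta'}(0,T;W^{1,d'}(\Omega))$ for every admissible pair. There is a Radon measure $p(0)$ on $\bar\Omega$ such that the Green formula*

$$\langle Ly+[ay,by],p\rangle=\int y\,d\nu-\int_{\bar\Omega}y(0)\,dp(0) \tag{7}$$

*holds for all $y\in W$ with $Ly\in X_0^*$ and $y(0)\in C(\bar\Omega)$. All such $y$ are continuous on $\bar Q$.*

**Remark** By (4), formula (7) applies on Raymond's state space, where $\partial_ty+Ay\in L^\infty(Q)$, $\partial_{n_A}y\in L^r(\Sigma)$ and $y(0)\in C(\bar\Omega)$. It also applies to all $y\in C^1(\bar Q)$. For these $y$ it says that the field $((\sum_ja_{ij}\partial_jp)_i,p)$ has divergence $ap-\nu_Q$ in $Q$, and that its normal trace on $\partial Q$ is a measure. This measure is $\nu_\Sigma-bp$ on $\Sigma$, $\nu_T$ at $t=T$, and $-p(0)$ at $t=0$.

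We obtain Theorem 1 by transposing the next statement, whose proof comes afterwards.

**Proposition 2** *For every admissible pair, $S$ is bounded from $X^*$ into $C(\bar Q)$. The operator $P$ is bounded from $C(\bar\Omega)$ into $C(\bar Q)$. If $Bz=S[az,bz]$, then $I+B$ is an isomorphism of $C(\bar Q)$.*

*Proof of Theorem 1.* Put $R=(I+B)^{-1}S$. Since $X$ is reflexive, there is $p\in X$ with

$$\langle\ell,p\rangle=\int R\ell\,d\nu\qquad\text{for all }\ell\in X^*. \tag{8}$$

Taking $\ell\in C_c^\infty(Q)$ shows that $p$ is the same function for all admissible pairs. In particular $p\in X_0$, so $bp\in L^1(\Sigma)$.

If $y$ is as in (7), then $y=SLy+Py(0)$ is continuous. Adding $By$ to both sides and inverting $I+B$ gives

$$y=R\big(Ly+[ay,by]\big)+(I+B)^{-1}Py(0).$$

Integration against $\nu$ yields (7), where $p(0)$ is the measure representing the functional $u_0\mapsto\int(I+B)^{-1}Pu_0\,d\nu$ on $C(\bar\Omega)$. Identity (6) is a special case of (7).

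For uniqueness, let $p$ be a weak solution with $\nu=0$. Define a measure $\sigma$ on $\bar Q$ by $\int z\,d\sigma=-\int_Qapz-\int_\Sigma bpz$. Let $f\in C_c^\infty(Q)$ and $y=Sf$. Since $y\in C^1(\bar Q)$, the identity $\langle Ly,\varphi\rangle=\int_Qf\varphi$ extends by density to $\varphi\in L^1(0,T;W^{1,1}(\Omega))$. So (6) becomes $\int_Qfp=\int Sf\,d\sigma$. Hence $p$ is the element of $X_0$ representing $\ell\mapsto\int S\ell\,d\sigma$. The choice $\ell=[az,bz]$ gives $\int(I+B)z\,d\sigma=0$ for all $z\in C(\bar Q)$. Therefore $\sigma=0$, and $p=0$. ∎

Proposition 2 rests on the following estimate.

**Lemma 3** *For every admissible pair there is a constant $C$ such that $\|Pu_0\|_X\le C$ for all $u_0\in C^1(\bar\Omega)$ with $\min u_0>0$ and $\int_\Omega u_0=1$.*

*Proof.* Write $u=Pu_0$, $q=d'$, $s=\delta'$, and

$$E(t)=\|u(t)\|_{L^q(\Omega)},\qquad D(t)=\|\nabla u(t)\|_{L^q(\Omega)}.$$

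Testing the equation with $1$ gives $\int_\Omega u(t)=1$, and so $E\ge|\Omega|^{-1/d}$. By (F1), $u$ belongs to $H^1(Q)$ and lies between two positive constants. Thus $E$ is absolutely continuous, and we may test with $u^{q-1}$. If $m_0$ is the ellipticity constant, we get

$$(q-1)m_0\int_\Omega u^{q-2}|\nabla u|^2\le-E^{q-1}\dot E.$$

Hölder's inequality with exponents $2/q$ and $2/(2-q)$ gives $D^2\le E^{2-q}\int_\Omega u^{q-2}|\nabla u|^2$. Hence

$$D^2\le-CE\dot E. \tag{9}$$

Interpolating $L^q$ between $L^1$ and $L^{Nq/(N-q)}$, and using (F3), we also have

$$E\le C(1+D)^\theta,\qquad\theta=\frac N{N+d}. \tag{10}$$

Condition (3) says exactly that $s<2-2\theta$. Thus $2-s=(2+\varepsilon)\theta$ for some $\varepsilon>0$. At times when $D\ge1$, (10) gives $E^{2+\varepsilon}\le CD^{2-s}$, that is, $D^s\le CD^2E^{-2-\varepsilon}$. With (9), we find for almost every $t$

$$D^s\le1+CD^2E^{-2-\varepsilon}\le1+C\frac{d}{dt}E^{-\varepsilon}. \tag{11}$$

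Therefore $\int_0^TD^s\le T+CE(T)^{-\varepsilon}\le T+C|\Omega|^{\varepsilon/d}$. By (10), $\int_0^TE^s$ is bounded as well. None of the constants depends on $u_0$. ∎

*Proof of Proposition 2.* Let $\ell\in X^*$, $z=S\ell$ and $0<\tau\le T$. For $u_0$ as in Lemma 3, set $\varphi(t)=(Pu_0)(\tau-t)$ when $t<\tau$, and $\varphi(t)=0$ when $t>\tau$. Integration by parts on $]0,\tau[$ and the symmetry of $(a_{ij})$ give

$$\Big|\int_\Omega z(\tau)u_0\Big|=|\langle\ell,\varphi\rangle|\le C\|\ell\|_{X^*}. \tag{12}$$

Positive $C^1$ functions are dense in the positive cone of $L^2(\Omega)$, so (12) means that $\|z(\tau)\|_\infty\le C\|\ell\|_{X^*}$.

The space $C_c^\infty(Q)$ is dense in $X^*$, because $X$ is reflexive and only its zero element is annihilated by $C_c^\infty(Q)$. By (F2), $S\ell$ is therefore a uniform limit of continuous functions. This proves the first assertion.

If $u_0\in C^1(\bar\Omega)$ is regarded as a function on $\bar Q$, then $Lu_0\in X^*$, so $Pu_0=u_0-SLu_0$ is continuous. The second assertion follows by density, since $\|Pu_0\|_\infty\le\|u_0\|_\infty$.

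Finally, $(S\ell)(\tau)$ depends only on the data before time $\tau$. The first assertion and (4) thus give

$$\|(Bz)(\tau)\|_\infty^r\le\int_0^\tau m(t)\|z(t)\|_\infty^r\,dt,\qquad m(t)=C\big(\|a(t)\|^r_{L^r(\Omega)}+\|b(t)\|^r_{L^r(\Gamma)}\big).$$

The function $m$ is integrable. By induction, $\|(B^nz)(\tau)\|_\infty^r\le\frac1{n!}\big(\int_0^\tau m\big)^n\|z\|^r_{C(\bar Q)}$. Hence $\sum(-B)^n$ converges in norm and inverts $I+B$. ∎

**Remark (the case $N=1$)** Define $X_0$ by any admissible pair $(r,d)$ with $d>2$. For pairs with $d>2$ the proofs are unchanged: (4) follows from $W^{1,1}(\Omega)\subset C(\bar\Omega)$, and (10) is the Gagliardo–Nirenberg inequality. It remains to show that $p\in X$ when $d\le2$.

In Lemma 3, take instead $E^2=1+\int_\Omega a_{11}u_x^2$ and $D=\|Au\|_{L^2(\Omega)}$. Then $E\ge1$ and $D^2=-E\dot E$. Also $\|u\|_{H^2}\le C(1+D)$, since $u_x=0$ on $\Gamma$ and $\|u\|_{L^1}=1$. We use the Gagliardo–Nirenberg inequality

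$$\|u\|_{W^{1,d'}}\le C\|u\|_{H^2}^{\kappa}\|u\|_{L^1}^{1-\kappa},\qquad\kappa=\tfrac25\big(1+\tfrac1d\big),\quad 1<d\le2.$$

Its case $d=2$ gives (10) with $\theta=3/5$, so (11) bounds $\int_0^TD^s$ for $0<s<4/5$. Condition (3) reads $\kappa\delta'<4/5$, and Lemma 3 follows. Then (12) holds for $\ell\in C_c^\infty(Q)$. On this dense subspace of $X^*$ the functional (8) is bounded for the norm of $X^*$, so $p\in X$. Section 3 needs no change in the proof of Theorem 4.

## 3 NECESSARY CONDITIONS FOR OPTIMALITY

Let $(\bar y,\bar v)$ solve (P), and put $\bar g=g(\cdot,\bar y)$. Derivatives written without arguments are evaluated at $(\bar y,\bar v)$. We apply Section 2 with $a=\Phi_y\in L^\infty(Q)$ and $b=\Psi_y\in L^r(\Sigma)$. For $v\in K_V$, the linearized equation

$$\partial_tz+Az+\Phi_yz=0,\qquad\partial_{n_A}z+\Psi_yz+\Psi_v\,(v-\bar v)=0,\qquad z(0)=0 \tag{13}$$

has exactly one solution in $W\cap C(\bar Q)$, namely $z_v=-R[0,\Psi_v\,(v-\bar v)]$. The *strong qualification condition* asks that $\bar g+g_yz_v<0$ on $\bar Q$ for some $v\in K_V$.

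**Theorem 4** *Assume (A1)–(A3), and let $(\bar y,\bar v)$ solve (P). There exist a number $\lambda\ge0$, a Radon measure $\mu$ on $\bar Q$, and a function $p$ lying in $L^{\delta'}(0,T;W^{1,d'}(\Omega))$ for every admissible pair, such that*

$$\begin{aligned}-\partial_tp+Ap+\Phi_yp&=-\lambda F_y-g_y\mu_Q&&\text{in }Q,\\ \partial_{n_A}p+\Psi_yp&=-\lambda G_y-g_y\mu_\Sigma&&\text{on }\Sigma,\\ p(T)&=-\lambda H_y-g_y\mu_T&&\text{on }\bar\Omega\end{aligned} \tag{14}$$

*in the sense of (6), and*

$$\int_\Sigma(\lambda G_v+p\Psi_v)(v-\bar v)\ge0\qquad\text{for all }v\in K_V, \tag{15}$$

$$(\lambda,\mu)\ne(0,0),\qquad\mu\ge0,\qquad\int\bar g\,d\mu=0. \tag{16}$$

*If $g(x,0,y_0(x))<0$ on $\bar\Omega$, then $\mu$ has no mass on $\bar\Omega\times\{0\}$. Under the strong qualification condition this strict inequality holds, and one can take $\lambda=1$.*

*Proof.* **Variations.** Fix $v\in K_V$, and put $w=v-\bar v$ and $v^\rho=\bar v+\rho w$. The solutions of (1) with control $v^\rho$ are the zeros of

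$$\mathcal F(y,\rho)=y-Py_0+S[\Phi(\cdot,y),\Psi(y,v^\rho)],\qquad\mathcal F:C(\bar Q)\times\mathbb R\to C(\bar Q).$$

Let $k=1+|\bar v|+|w|$, and let $(y,\rho)$ range over a bounded set. Then $\Psi(y,v^\rho)$ and its pointwise derivatives in $y$ and $\rho$ are dominated by $Ck^\beta\in L^r(\Sigma)$. Likewise $G(y,v^\rho)$ and its derivatives are dominated by $Ck^{\beta r}\in L^1(\Sigma)$, and $\Phi,F,H$ and their derivatives by a constant. By dominated convergence, these derivatives depend continuously on $(y,\rho)$, in $L^r$ for $\Phi,\Psi$ and in $L^1$ for $F,G,H$. With (4) and Proposition 2, this shows that $\mathcal F$ and $(y,\rho)\mapsto J(y,v^\rho)$ are of class $C^1$.

Since $\mathcal F_y(\bar y,0)=I+B$, the implicit function theorem provides states $y^\rho=\bar y+\rho z_v+o(\rho)$ in $C(\bar Q)$. Consequently

$$J(y^\rho,v^\rho)=J(\bar y,\bar v)+\rho j_v+o(\rho),\qquad g(\cdot,y^\rho)=(1-\rho)\bar g+\rho\gamma_v+o(\rho),$$

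the second expansion being uniform on $\bar Q$. Here

$$j_v=\int_QF_yz_v+\int_\Sigma(G_yz_v+G_vw)+\int_\Omega H_yz_v(T),\qquad\gamma_v=\bar g+g_yz_v.$$

**Separation.** If $j_v<0$ and $\max\gamma_v<0$, then for small $\rho>0$ the pair $(y^\rho,v^\rho)$ satisfies (2) and has a smaller cost than $(\bar y,\bar v)$. So the set $\{(j_v,\gamma_v):v\in K_V\}$ does not meet the open negative cone of $\mathbb R\times C(\bar Q)$. This set is convex, being an affine image of $K_V$. The Hahn–Banach theorem gives $\lambda\ge0$ and $\mu\ge0$, not both zero, with

$$\lambda j_v+\int\gamma_v\,d\mu\ge0\qquad\text{for all }v\in K_V. \tag{17}$$

For $v=\bar v$ this reads $\int\bar g\,d\mu\ge0$. Since $\bar g\le0$, we obtain (16), and $\mu$ is carried by $\{\bar g=0\}$. This proves the assertion about $t=0$.

Under strong qualification some $\gamma_v$ is negative on $\bar Q$. Then $\bar g<0$ at $t=0$, because $z_v(0)=0$. Moreover (17) excludes $\lambda=0$, and we may divide by $\lambda$.

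**The adjoint state.** Let $\nu$ be the measure formed by the right-hand sides of (14), and let $p$ be given by Theorem 1. By (8), $\int z_v\,d\nu=-\int_\Sigma p\Psi_vw$. Using (16) and $z_v(0)=0$, we get

$$\lambda j_v+\int\gamma_v\,d\mu=\lambda\int_\Sigma G_vw-\int z_v\,d\nu=\int_\Sigma(\lambda G_v+p\Psi_v)w.$$

Thus (17) is (15). ∎

**Remark (comparison with the printed statement)** Theorem 4 does not need Raymond's weak qualification condition, which asks that $\bar g+g_yz<0$ for some $z\in C(\bar Q)$. Nor does it need his restrictions $\delta\le r$ and $Nr/(r-2)<d\le Nr/(N-1)$.

Its other differences from the printed text are forced, as the following examples show. In each of them $N\ge2$, $A=-\Delta$, $\Phi=H=0$, $\Psi=-v$, $y_0=0$, $\beta=1$, and weak qualification holds. The state $y^v=S[0,v]$ satisfies $\int_\Omega y^v(t)=\int_0^t\int_\Gamma v$.

(i) *The initial time.* The printed theorem asserts (16) for a measure on $\bar\Omega\times]0,T]$, assuming only $g(x,0,y_0(x))\le0$. Let $K_V$ be the set of constants in $[0,1]$, and take $F=0$, $G=-v$, $g=y-t^2$. Only $v=0$ is feasible. Since $\bar g<0$ for $t>0$, such a measure must vanish. Then $p=0$, and (15) gives $\lambda=0$. One must therefore allow mass at $t=0$ or assume the strict inequality. Theorem 4 covers both options. The same degeneracy is well known for ordinary differential equations (Arutyunov and Aseev, 1997).

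(ii) *Two misprints.* The printed strong qualification condition has $v$ in place of $v-\bar v$ in (13), and the printed Theorem 4 has $W^{1,d}$ in place of $W^{1,d'}$.

Choose $x_0\in\Omega$ such that the functional $\Lambda v=y^v(x_0,T)$ is nonzero. Let $K_V$ be the closed unit ball of $L^r(\Sigma)$, let $\bar v$ be the unique maximizer of $\Lambda$ on it, and put $g=\bar y-y-|(x,t)-(x_0,T)|$. Only $\bar v$ is feasible, and the printed condition holds with $v=\varepsilon\bar v$ for small $\varepsilon>0$.

By (16), $\mu$ is a mass $c\ge0$ at $(x_0,T)$. For a linear cost, (15) says that $\lambda J-c\Lambda$ attains its minimum over the ball at $\bar v$. By the equality case of Hölder's inequality, it is then a multiple of $\Lambda$. The costs $\int_\Sigma v$ and $\int_Qy^v=\int_\Sigma(T-t)v$ are not both multiples of $\Lambda$, so $\lambda=0$ for one of them. In that case $p$ is a positive multiple of the backward heat kernel with pole $(x_0,T)$, whose maximum is of order $(T-t)^{-N/2}$. Thus $p\notin L^1(0,T;W^{1,d}(\Omega))$ for $d>N$.

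(iii) *Joint continuity.* Raymond's proof differentiates the superposition operators defined by $\Psi$, $G$ and $g$, and we have read his hypotheses accordingly. Separate $C^1$ regularity would not suffice. Take $K_V$ as in (i), $F=0$, $g=-1$ and $G=yv(y^2+v^2)^{-1/2}-\varepsilon v$, with $G(0,0)=0$. For small $\varepsilon>0$ the cost is a positive multiple of $v$, so $\bar v=0$. But then $\mu=0$ and $p=0$, and (15) gives $\lambda=0$.

The proof outlined in Raymond (1996), and developed in Raymond (1997), combines analytic semigroup estimates, the comparison principle and state theory of Raymond and Zidani (1999), a regularization of the measures, and a multiplier rule with operator constraints. Casas (1997) treats the adjoint equation by transposition and already has the range of exponents (3) for $N\ge2$, so we claim no novelty for that range. Later treatments still rely on substantial boundedness theorems. Nittka (2014) proves one in a separate appendix and deduces continuity by density, as we do. Casas, Chrysafinos and Mateos (2026) quote boundedness and continuity from Ladyženskaya, Solonnikov and Ural'ceva (1968, Chapter III). Here Lemma 3 replaces these estimates: it gives both the uniform bound for the state and the regularity of the adjoint. Our constants depend on the norms of $a$ and $b$, unlike those in Raymond's Proposition 2, but neither theorem requires such uniformity.

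The individual devices are classical. Combining conservation of mass, energy decay and interpolation is the method of Nash (1958). The Hölder step leading to (9) is familiar from Boccardo and Gallouët (1989). Dividing by a power of the energy, as in (11), is an idea of Foias, Guillopé and Temam (1981). Transposition for measure data goes back to Stampacchia (1965), and integral equations for the state and the adjoint are used by Tröltzsch (1989). The separation step is the usual one; compare Casas (1993). The contribution of this note is the direct proof of Lemma 3 and the reduction of both theorems to it.
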